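\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{First-order separation of the private and quantum capacities of bosonic thermal channels with transmissivity between 1/2 and 4/5}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a bosonic thermal channel with fixed transmissivity $\eta\in(1/2,1)$ and a fixed positive photon budget, finite or infinite, as the environment photon number $N_B$ tends to zero. For every such $\eta$, we prove that the quantum capacity equals the coherent information of a thermal input up to an error smaller than every power of $N_B$. We then construct private codes that hide entangled photons in the thermal background. For $1/2<\eta<4/5$, these results and a known upper bound show that the private capacity exceeds the quantum capacity by $\Theta(N_B)$. For $\eta\geq 4/5$, we prove a power-law lower bound on the gap, but we do not determine its order. For every $\eta\in(1/2,1)$, Gaussian-modulated displaced thermal states, which gave the best previously known private rates at low noise, attain a vanishing fraction of the gap.
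\end{abstract}

\section{Introduction}

A quantum channel can carry qubits, at rates up to its quantum capacity $Q$, and secret classical bits, at rates up to its private capacity $P\geq Q$ \cite{D05}. The two capacities coincide for degradable channels, such as the pure-loss channel with transmissivity $\eta\geq1/2$ \cite{WQ18}. An optical link also admits background light, and any environment photon number $N_B>0$ destroys degradability. Both capacities of the resulting thermal channel are then given by optimizations over arbitrarily many modes.

Sharma, Wilde, Adhikari, and Takeoka \cite{SWAT18} bounded both capacities in terms of the coherent information $Q_L$ of a thermal input \cite{HW01}. One of their bounds uses the closeness of a thermal channel to a pure-loss channel. They also found that displaced thermal states achieve a private rate above $Q_L$. Their work raises two questions. How accurate is $Q_L$ as a formula for $Q$? How much larger than $Q$ is $P$?

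Both questions have seen recent progress. Following the results of \cite{BLL26} for finite-dimensional channels and concurrently with them, the equality $Q=Q_L$ was proven at low noise in \cite{MCF26,P26,Z26}. These proofs require $\eta>0.703$ and a sufficiently large photon budget. In that region, Zhuang \cite{Z26} used displaced thermal states to show that $P-Q$ is at least of order $N_B^{\eta/(1-\eta)}$. For all $\eta\in(1/2,1)$, he proved that both capacities are within $O(N_B)$ of $Q_L$. He left the order of $P-Q$ open. For $\eta\leq0.703$, these results do not decide whether $P$ and $Q$ differ at all.

In this paper, we determine the order of $P-Q$ for $1/2<\eta<4/5$ at any fixed positive photon budget. We also show that, for every $\eta\in(1/2,1)$, the private rate of \cite{SWAT18} is not optimal once $N_B$ is small.

\section{Summary of results}

Fix $\eta\in(1/2,1)$ and a photon budget $N_S\in(0,\infty]$, and put $\lambda\equiv\eta/(1-\eta)$. All statements in this section concern the limit $N_B\to0$.

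Our first result (Theorem~\ref{thm:Q}) is that, for some $c>0$,
\begin{equation}
0\leq Q-Q_L\leq \exp\!\big(-e^{c\sqrt{\ln(1/N_B)}}\big).
\end{equation}
The right-hand side is $O(N_B^K)$ for every $K$. The proof has two steps. We first give the environment a stronger signal while adding noise of variance $\varepsilon$ to it. A continuity bound would charge roughly $\varepsilon\ln(1/\varepsilon)$ for this noise, but we show that the stronger signal reduces the charge to $O(e^{-c/\varepsilon})$. We then show that the receiver is less noisy than this modified environment at every block length. This step uses the maximum principle for second moments, regarded as analytic functions of the noise parameters.

Our second result (Theorem~\ref{thm:P}) is that, for integers $j\geq l\geq1$,
\begin{equation}
\binom{j+l}{l}>\lambda^{l}\quad\Longrightarrow\quad P\geq Q_L+cN_B^{j/l}.
\end{equation}
The construction uses a random pure state of $j+l$ photons spread over many modes. The environment can tell this state from the vacuum unless no photon is lost. If $l$ photons are lost, the remaining $j$ are so mixed that the receiver cannot tell them from the background. The binomial condition says that the second event is the more likely one. A mixture of this state with the vacuum then has negative coherent information, and we convert this into extra private rate.

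One can take $j=l$ exactly when $\eta<4/5$. Together with the upper bound of \cite{Z26}, we obtain (Theorem~\ref{thm:gap})
\begin{equation}
P-Q=\Theta(N_B)\qquad\text{for }1/2<\eta<4/5 .
\end{equation}
For $\eta\geq4/5$ we obtain $P-Q\geq N_B^{\alpha+o(1)}$, where $\alpha<\lambda$ is the mean photon number of the thermal state with entropy $\ln\lambda$. Displaced thermal states gain only $O(N_B^\lambda)$.

Several ingredients come from earlier work. The reduction of $Q\leq Q_L$ to a comparison of two relative entropies is used in \cite{BLL26,P26,Z26}. Our first step is a variant of the quantum de Bruijn identity \cite{KS14}. Zhu and Wang \cite{ZW26} derived less-noisy comparisons from unbiased, variance-contracting maps on observables. They require the contraction to hold with an arbitrary reference system, which we do not. The role of negative coherent information in private communication is known from \cite{W12,LW17,SWAT18}, and \cite{BLL26} shows that long blocks help for the low-noise depolarizing channel. The value $4/5$ also occurs in \cite[Theorem~3]{Z26}, which concerns non-Gaussian gains in coherent information at $N_S=N_B$.

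Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:Q} and~\ref{sec:P} prove the two bounds, and Section~\ref{sec:gap} compares them. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Entropies.}
Logarithms are natural. We write $H$ for entropy, $D$ for relative entropy, $h_2$ for binary entropy, and $\hat n$ for the total photon number. The thermal state $\theta(N)$ has entropy $g(N)\equiv(N+1)\ln(N+1)-N\ln N$. On finitely many modes, entropy is continuous on sets of bounded mean photon number \cite{W16}.

\bigskip
\noindent\textbf{Thermal channel.}
The channel $\cL\equiv\cL_{\eta,N_B}$ mixes its input with $\theta(N_B)$ on a beamsplitter of transmissivity $\eta$. We denote a complementary channel by $\hat\cL$ and put
\begin{equation}
\bar n\equiv(1-\eta)N_B,\qquad z_+\equiv(N_B+1)/\lambda,\qquad z_-\equiv N_B/\lambda .
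\end{equation}
With $G\equiv1+\bar n$ and $\eta'\equiv\eta/G$, we have $\cL=\cA_G\circ\cL_{\eta',0}$, where $\cA_G$ is the quantum-limited amplifier of gain $G$ (see \cite{SWAT18}). For an $n$-mode state of finite energy, let
\[
I_c(\rho)\equiv H(\cL^{\otimes n}(\rho))-H(\hat\cL^{\otimes n}(\rho)).
\]
This quantity vanishes on pure states. It is invariant under displacements and passive linear-optical unitaries. We set $Q_L(N)\equiv I_c(\theta(N))$, with limit $Q_L(\infty)=\ln\lambda-g(N_B)$ \cite{HW01}.

\bigskip
\noindent\textbf{Energy-constrained capacities.}
We write $Q(\cL,N_S)$ and $P(\cL,N_S)$ for the capacities with photon budget $N_S$, and take limits for $N_S=\infty$. We use three known results. First \cite{WQ18},
\begin{equation}\label{eq:Qformula}
Q(\cL,N_S)=\lim_{n\to\infty}\frac1n\sup\{I_c(\rho):\tr\{\hat n\rho\}\leq nN_S\}.
\end{equation}
Second, if an ensemble $\{p(dx),\rho^x\}$ of $n$-mode states has an average $\bar\rho$ with $\tr\{\hat n\bar\rho\}\leq nN_S$, then its private information is achievable:
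\begin{equation}\label{eq:Pformula}
P(\cL,N_S)\geq\frac1n\Big[I_c(\bar\rho)-\int p(dx)\,I_c(\rho^x)\Big].
\end{equation}
This is the private coding theorem \cite{D05}, extended to cost constraints and infinite-dimensional outputs in \cite{FBNS25}. (The required integrability of $\tr\sigma^{a}$ over the output states $\sigma$, for some $a<1$, follows from finite mean photon number by H\"older's inequality.) Third \cite[Theorem~1]{Z26}, for $1/2<\eta<1$, $0<N_B\leq1$, and $N_S\in[0,\infty]$,
\begin{equation}\label{eq:Zhuang}
P(\cL,N_S)\leq Q_L(N_S)+N_B\,g\!\left(\frac{(1-\eta)^2}{2\eta-1}\right).
\end{equation}

\bigskip
\noindent\textbf{A family of Gaussian channels.}
Let $Y_\pm$ be real positive semi-definite $d\times d$ matrices, let $\mathbf 1$ be the all-ones vector, and let $\Omega\equiv\mathbf 1\mathbf 1^T$. Suppose that $\Sigma\equiv\Omega+Y_+-Y_-$ is invertible. For an input mode $\hat a$ and $d$-tuples $\hat v,\hat w$ of vacuum modes, define
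\begin{equation}
\hat b\equiv\mathbf 1\hat a+\sqrt{Y_+}\,\hat v+\sqrt{Y_-}\,\hat w^\dagger,\qquad\text{so that}\qquad[\hat b_i,\hat b_m]=0,\quad[\hat b_i,\hat b_m^\dagger]=\Sigma_{im}.
\end{equation}
Write $\Sigma=T\diag(\pm1)T^T$ with $T$ real. The entries of $T^{-1}\hat b$ are annihilation or creation operators of $d$ modes, according to the signs. Let $\cM$ be the channel that outputs these modes. The choice of $T$ affects $\cM$ only by an output unitary.

For $n$ uses, we suppress the index of the use and sum over it in all scalar expressions. The output Weyl operators $W(\xi)\equiv\exp(\xi^T\hat b^\dagger-\xi^*\hat b)$, with $\xi\in(\mathbb C^d)^n$, satisfy
\begin{equation}\label{eq:Z}
(\cM^{\otimes n})^\dagger(W(\xi))=Z(\xi)\equiv \hat D(\mathbf 1^T\xi)\,e^{-\xi^*(Y_++Y_-)\xi/2},
\end{equation}
where $\hat D$ is the input displacement operator.

The thermal channel is the case $d=1$ and $Y_\pm=z_\pm$. For $x\geq2$, $y>1$, and $0\leq\varepsilon\leq1$, let $\cM_{x,y,\varepsilon}$ be the case
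\begin{equation}
d=2,\qquad Y_+=\diag(y,\varepsilon),\qquad Y_-=\diag(\varepsilon,x),
\end{equation}
for which $\det\Sigma<0$. In the dilation of the thermal channel, the operators $\hat a-\hat v/\sqrt{z_+}$ and $\hat a+\hat w^\dagger/\sqrt{z_-}$ commute with $\hat b$ and $\hat b^\dagger$, and they generate the two remaining modes. Hence, for small $N_B$,
\begin{equation}
\hat\cL=\cM_{x_0,y_0,0},\qquad x_0\equiv1/z_-,\quad y_0\equiv1/z_+ .
\end{equation}

\bigskip
\noindent\textbf{Entropy deficits.}
Let $0<N_S<\infty$, and for $s\in[0,1]$ define
\begin{equation}
C(s)\equiv(N_S+s)\Omega+sY_++(1-s)Y_-=C(0)+s\Sigma .
\end{equation}
If $\tr\{\hat n\rho\}=nN_S$, then the output moments are $\langle\hat b_i^\dagger\hat b_m\rangle=nC_{im}(0)$ and $\langle\hat b_m\hat b_i^\dagger\rangle=nC_{im}(1)$.

For $\cL$ and $\cM_{x,y,\varepsilon}$, both $C(0)$ and $C(1)$ are positive definite. Choosing $T$ to diagonalize them by congruence shows that $\cM(\theta(N_S))$ is a product of thermal states with positive photon numbers. For $\cM_{x,y,\varepsilon}$, these numbers $N_1,N_2$ satisfy
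\begin{equation}\label{eq:det}
\det C(s)=|\det\Sigma|\,(N_1+s)(N_2+1-s).
\end{equation}
Since $\int_0^1\ln(N+s)\,ds=g(N)-1$, we get
\begin{equation}\label{eq:Hgauss}
H(\cM_{x,y,\varepsilon}(\theta(N_S)))=2-\ln|\det\Sigma|+\int_0^1\ln\det C(s)\,ds .
\end{equation}
The logarithm of $\cM(\theta(N_S))^{\otimes n}$ is a linear combination of the identity and the operators $\hat b_i^\dagger\hat b_m$. Therefore, when $\tr\{\hat n\rho\}=nN_S$,
\begin{align}
\Delta_\cM(\rho)&\equiv D\big(\cM^{\otimes n}(\rho)\Vert\cM(\theta(N_S))^{\otimes n}\big)=nH(\cM(\theta(N_S)))-H(\cM^{\otimes n}(\rho)),\\
I_c(\rho)&=nQ_L(N_S)+\Delta_{\hat\cL}(\rho)-\Delta_\cL(\rho).\label{eq:deficit}
\end{align}

\section{Upper bound on the energy-constrained quantum capacity of bosonic thermal channels}\label{sec:Q}

In this section, we bound $\Delta_{\hat\cL}$ by $\Delta_\cL$ up to a small error, using $\cM_{x,y,\varepsilon}$ as an intermediate channel.

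\subsection{Adding noise to the environment in exchange for signal}

Call an $n$-mode state $\rho$ \emph{regular} if $\tr\{\hat n\rho\}=nN_S$, its characteristic function is a Schwartz function, and $\rho\geq\kappa\,\theta(N_S)^{\otimes n}$ for some $\kappa>0$. Put $x_1\equiv x_0/2$ and $y_1\equiv(1+\lambda)/2$.

\begin{proposition}\label{prop:trade}
Fix $\eta\in(1/2,1)$ and $N_0>0$. There is $c>0$ such that, for $N_B,\varepsilon\in(0,c]$, $N_S\in[N_0,\infty)$, all $n$, and all regular $\rho$,
\begin{equation}
\Delta_{\hat\cL}(\rho)\leq\Delta_{\cM_{x_1,y_1,\varepsilon}}(\rho)+4n\,e^{-c/\varepsilon}.
\end{equation}
\end{proposition}

\begin{proof}
Take $N_B$ so small that $x_1\geq2\lambda$ and $y_0-y_1\geq(\lambda-1)/4$. For $u\in[0,1]$, let $x(u)$ and $y(u)$ move linearly from $x_0,y_0$ to $x_1,y_1$, and let $\varepsilon_u\equiv\varepsilon u^2$. Let $\sigma_u$ and $\Delta(u)$ be the output and the deficit of $\rho$ for $\cM_{x(u),y(u),\varepsilon_u}$. Dots denote derivatives in $u$.

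\smallskip
\emph{Step 1: the evolution equation.}
We realize all outputs on one Hilbert space by choosing $T(u)$ to solve $\dot T=\frac12\dot\Sigma\Sigma^{-1}T$. This preserves the relation $\Sigma=T\diag(1,-1)T^T$. Define $L_i\equiv\sum_m(\Sigma^{-1})_{im}\hat b_m$, so that $[L_i,\hat b_m^\dagger]=\delta_{im}$. With $\cD[L]\sigma\equiv L\sigma L^\dagger-\frac12\{L^\dagger L,\sigma\}$, we claim that
\begin{equation}\label{eq:master}
\dot\sigma=\sum_{i=1}^2\big((\dot Y_+)_{ii}\,\cD[L_i]+(\dot Y_-)_{ii}\,\cD[L_i^\dagger]\big)\sigma ,
\end{equation}
with a sum over the $n$ uses understood. To check this, write $W=W(\xi)$ and $V_i\equiv\frac14\{\xi_iL_i^\dagger-\bar\xi_iL_i,W\}$. From $[L_i,W]=\xi_iW$ and $[L_i^\dagger,W]=\bar\xi_iW$, we find
\[
\cD[L_i]^\dagger W=-V_i-\tfrac12|\xi_i|^2W,\qquad\cD[L_i^\dagger]^\dagger W=V_i-\tfrac12|\xi_i|^2W .
\]
The choice of $T$ gives $\dot W=\sum_i\dot\Sigma_{ii}V_i$. Since $\dot\Sigma=\dot Y_+-\dot Y_-$, the terms $V_i$ cancel in the derivative of $\tr\{\sigma W\}$ predicted by \eqref{eq:master}. What remains agrees with the derivative of \eqref{eq:Z}, which proves the claim.

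The characteristic function of $\sigma_u$ is a $C^1$ curve in Schwartz space. The Weyl transform is a topological isomorphism between Schwartz functions and Schwartz operators \cite{KKW16}. Hence $(1+\hat n)\sigma_u(1+\hat n)$ is $C^1$ in trace norm. In particular, $\Delta$ is continuous on $[0,1]$.

\smallskip
\emph{Step 2: the derivative of the deficit.}
Fix $u\in(0,1)$, and let $p_\mu$ be the eigenvalues of $\sigma\equiv\sigma_u$. Regularity and operator monotonicity of the logarithm give $0\leq-\ln\sigma\leq\mathrm{const}\cdot(1+\hat n)$. Thus $\tau\mapsto\tr\{\tau\ln\sigma\}$ is continuous in the weighted trace norm of Step~1. Since $H(\sigma_{u'})\leq-\tr\{\sigma_{u'}\ln\sigma\}$, the upper right derivative of $H(\sigma_u)$ is at most $-\tr\{\dot\sigma\ln\sigma\}$. In the eigenbasis of $\sigma$,
\[
-\tr\{(\cD[L]\sigma)\ln\sigma\}=\sum_{\mu,\nu}|L_{\mu\nu}|^2p_\nu\ln(p_\nu/p_\mu).
\]
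The series converges absolutely, by the bound on $-\ln\sigma$ and because $\tr\{\hat n^2\sigma\}<\infty$.

For $0<s<1$, define a Hilbert norm and the associated Fisher information by
\begin{equation}
\Vert X\Vert_s^2\equiv\sum_{\mu,\nu}\frac{|X_{\mu\nu}|^2}{sp_\mu+(1-s)p_\nu},\qquad J_i(s)\equiv\Vert[\sigma,L_i]\Vert_s^2 .
\end{equation}
We use the relation $[L_i,L_i^\dagger]=(\Sigma^{-1})_{ii}$, the integral
\[
\int_0^1\frac{s\,(p-q)^2}{sp+(1-s)q}\,ds=p-q+q\ln(q/p),
\]
and the same integral with $p\leftrightarrow q$ and $s\leftrightarrow1-s$. They give
\[
-\tr\{\dot\sigma\ln\sigma\}=\sum_i\int_0^1\dot C_{ii}(s)J_i(s)\,ds-n\tr\{\dot\Sigma\Sigma^{-1}\}.
\]
We subtract this from $n$ times the derivative of \eqref{eq:Hgauss}. Since $\dot C(s)$ is diagonal, the lower right derivative of $\Delta$ is at least
\begin{equation}\label{eq:dDelta}
-\sum_i\int_0^1\dot C_{ii}(s)\,e_i(s)\,ds,\qquad\text{where}\quad e_i(s)\equiv J_i(s)-n\,(C(s)^{-1})_{ii}.
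\end{equation}

\smallskip
\emph{Step 3: two properties of $e_i$.}
Let $S_m(s)\equiv s\sigma\hat b_m+(1-s)\hat b_m\sigma$. In the inner product of $\Vert\cdot\Vert_s$,
\[
\langle S_m,S_{m'}\rangle_s=nC_{mm'}(s),\qquad\langle S_m,[\sigma,L_i]\rangle_s=n\delta_{im}.
\]
So $e_i(s)$ is the squared distance from $[\sigma,L_i]$ to the span of $S_1,S_2$. Explicitly,
\[
e_i(s)=\Big\Vert\sum_m(C(s)^{-1})_{im}d_m\Big\Vert_s^2,\qquad d_m\equiv\sum_{m'}C_{mm'}(s)[\sigma,L_{m'}]-S_m(s).
\]
The operator $d_m$ does not depend on $s$, because $\sum_{m'}\Sigma_{mm'}[\sigma,L_{m'}]=[\sigma,\hat b_m]$. The adjugate of the $2\times2$ matrix $C(s)$ is affine in $s$. Hence
\begin{equation}\label{eq:affine}
e_i(s)=\Vert R_i(s)\Vert_s^2\,/\,(\det C(s))^2,\qquad\text{with $R_i$ an affine function of $s$.}
\end{equation}

The second property is
\begin{equation}\label{eq:absolute}
e_i(s)\leq J_i(s)\leq n/\varepsilon_u .
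\end{equation}
To prove it, fix one use. Since $(Y_\pm)_{ii}\geq\varepsilon_u$, we can write $\sigma=\mathbb E\,\sigma^\zeta$. Here $\sigma^\zeta$ is a fixed state displaced by $e^{\zeta L_i^\dagger-\bar\zeta L_i}$, and $\zeta$ is a circular Gaussian variable with $\mathbb E|\zeta|^2=\varepsilon_u$. Gaussian integration by parts gives $[\sigma,L_i]=\mathbb E[\zeta\sigma^\zeta]/\varepsilon_u$. By the Cauchy--Schwarz inequality, for bounded $X$,
\[
|\tr\{X^\dagger[\sigma,L_i]\}|^2\leq\varepsilon_u^{-1}\,\mathbb E|\tr\{X^\dagger\sigma^\zeta\}|^2\leq\varepsilon_u^{-1}\big(s\tr\{\sigma XX^\dagger\}+(1-s)\tr\{\sigma X^\dagger X\}\big).
\]
The last bracket is the squared norm dual to $\Vert\cdot\Vert_s$. Summing over the uses gives \eqref{eq:absolute}.

\smallskip
\emph{Step 4: the signal pays for the noise.}
For $i=1$, put $t\equiv s$, $t_0\equiv1/2$, and $v\equiv|\dot y|$. For $i=2$, put $t\equiv1-s$, $t_0\equiv1/x$, and $v\equiv|\dot x|$. We now regard $e_i$ and the norms as functions of $t$. In both cases,
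\[
-\dot C_{ii}\geq vt-\dot\varepsilon_u,\qquad t_0\leq\tfrac12,\qquad vt_0\geq\delta\equiv\min\{(\lambda-1)/8,\,1/2\}.
\]

We have $\det C(s)=(N_S+s)(q_1+q_2)+q_1q_2$, where $q_1\equiv sy+(1-s)\varepsilon_u$ and $q_2\equiv s\varepsilon_u+(1-s)x$. For $t\in[0,t_0]$, this gives
\begin{align*}
N_Sx/2&\leq\det C\leq(2N_S+2+\lambda)x&&(i=1),\\
(2N_S+1)/4&\leq\det C\leq(N_S+1)(\lambda+2)+2\lambda&&(i=2).
\end{align*}
So $\det C$ varies on $[0,t_0]$ by at most a factor $K_1$ that depends only on $\eta$ and $N_0$.

Comparing denominators shows that $\frac12\Vert X\Vert_{t_0}^2\leq\Vert X\Vert_t^2\leq(t_0/t)\Vert X\Vert_{t_0}^2$ for $0<t\leq t_0$. Also, the squared norm of an affine Hilbert-space-valued function on $[0,t_0]$ is at most $28$ times its average over $[t_0/2,t_0]$. To see this, expand about $3t_0/4$ and apply the Cauchy--Schwarz inequality. Let $\bar e$ be the average of $e_i$ over $[t_0/2,t_0]$. With \eqref{eq:affine}, these facts give
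\begin{equation}\label{eq:harnack}
e_i(t)\leq Kt_0\bar e/t\qquad(0<t\leq t_0),\qquad K\equiv56K_1^2 .
\end{equation}

Put $c\equiv\delta/(16K)$ and suppose that $\varepsilon\leq c$, so that $\dot\varepsilon_u=2\varepsilon u\leq\delta/4$. For any $t_1\in(0,1)$, we have the following chain of inequalities:
\begin{align}
\int_0^1(vt-\dot\varepsilon_u)\,e_i\,dt&\geq\frac\delta8\,t_0\bar e-\dot\varepsilon_u\int_0^{t_0/2}e_i\,dt\\
&\geq\Big(\frac\delta8-K\dot\varepsilon_u\ln\frac1{t_1}\Big)t_0\bar e-\frac{\dot\varepsilon_u}{\varepsilon_u}\,nt_1 .
\end{align}
The first inequality holds because $e_i\geq0$ and $vt-\dot\varepsilon_u\geq\delta/4$ for $t\geq t_0/2$. The second uses \eqref{eq:absolute} for $t<t_1$ and \eqref{eq:harnack} for $t>t_1$.

Choose $t_1=e^{-c/(\varepsilon u)}$. Then the bracket vanishes, and the remaining term is $-(2n/u)e^{-c/(\varepsilon u)}$. This is at least $-2ne^{-c/\varepsilon}$, since $\varepsilon\leq c$. Thus \eqref{eq:dDelta} is at least $-4ne^{-c/\varepsilon}$ for every $u\in(0,1)$. Because $\Delta$ is continuous, $\Delta(1)\geq\Delta(0)-4ne^{-c/\varepsilon}$. Finally, we decrease $c$ if necessary to meet the initial requirement on $N_B$.
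\end{proof}

\subsection{Comparing the modified environment with the receiver}

In this subsection, let $y>1$, $0<\varepsilon\leq1$, and $\varepsilon x\geq4$, and write $\cM\equiv\cM_{x,y,\varepsilon}$. Define $r$, $\beta$, and $\gamma\in(0,1)$ by
\begin{equation}
r\equiv\frac{\varepsilon}{2(y+1)},\qquad\beta\equiv\frac{x}{4\varepsilon},\qquad r^\gamma=\frac{2y}{y^2+1}.
\end{equation}
We assume that
\begin{equation}\label{eq:cond}
z_+\Big(1+\frac1{\varepsilon\beta^\gamma}\Big)\leq1,\qquad z_-\leq\frac\varepsilon4,\qquad\varepsilon^2\beta^{1-\gamma}\geq4 .
\end{equation}

\begin{lemma}\label{lem:moments}
Assume \eqref{eq:cond}. Let $O$ be a self-adjoint finite linear combination of Weyl operators on the output of $\cM^{\otimes n}$. Then there is a bounded self-adjoint $O'$ on the output of $\cL^{\otimes n}$ such that, for every input state $\rho$,
\begin{equation}
\tr\{O'\cL^{\otimes n}(\rho)\}=\tr\{O\cM^{\otimes n}(\rho)\},\qquad\tr\{O'^2\cL^{\otimes n}(\rho)\}\leq\tr\{O^2\cM^{\otimes n}(\rho)\}.
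\end{equation}
\end{lemma}

\begin{proof}
Write $O=\sum_\xi o_\xi W(\xi)$ with $o_{-\xi}=\bar o_\xi$. By \eqref{eq:Z}, $Z(\xi)$ is also the image under $(\cL^{\otimes n})^\dagger$ of a positive multiple of the receiver's Weyl operator with argument $\mathbf 1^T\xi$. Replacing each $W(\xi)$ by this multiple defines $O'$, and the first moments agree.

For complex $2\times2$ matrices $K_\pm$, define the entire function
\begin{equation}
F(K_+,K_-)\equiv\sum_{\xi,\xi'}\bar o_\xi o_{\xi'}\tr\{\rho Z(\xi)^\dagger Z(\xi')\}\exp\big(\xi^*K_+\xi'+\xi'^*K_-\xi\big).
\end{equation}
Taking vacuum expectations over the modes $\hat v,\hat w$ gives
\[
F(Y_+,Y_-)=\tr\{O^2\cM^{\otimes n}(\rho)\},\qquad F(z_+\Omega,z_-\Omega)=\tr\{O'^2\cL^{\otimes n}(\rho)\}.
\]

We need two properties of $F$. For $A\geq0$, let $\cB(A)\equiv\{\sqrt AM\sqrt A:\Vert M\Vert\leq1\}$. The first property is
\begin{equation}\label{eq:dom}
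|F(K_+,K_-)|\leq F(A_+,A_-)\qquad\text{if }K_\pm\in\cB(A_\pm).
\end{equation}
To prove it, let $\psi$ purify $\rho$. Let $\mathsf e(f)$ denote exponential vectors in Fock space, with $\langle\mathsf e(f),\mathsf e(f')\rangle=e^{f^*f'}$, and put
\[
\Phi\equiv\sum_\xi o_\xi\,Z(\xi)\psi\otimes\mathsf e\big(\sqrt{A_+}\,\xi\big)\otimes\mathsf e\big(\overline{\sqrt{A_-}\,\xi}\big).
\]
If $K_\pm=\sqrt{A_\pm}M_\pm\sqrt{A_\pm}$, then $F(K_+,K_-)=\langle\Phi,(I\otimes\Gamma(M_+)\otimes\Gamma(M_-^T))\Phi\rangle$. Here the second quantization $\Gamma(M):\mathsf e(f)\mapsto\mathsf e(Mf)$ of a contraction is a contraction. Since $\Vert\Phi\Vert^2=F(A_+,A_-)$, we get \eqref{eq:dom}.

The second property is
\begin{equation}\label{eq:reflect}
F(K_+,K_-)=F(K_--\Omega,K_++\Omega).
\end{equation}
Indeed, the Weyl relations give $Z(\xi)^\dagger Z(\xi')=Z(-\xi')^\dagger Z(-\xi)\,e^{\xi^*\Omega\xi'-\xi'^*\Omega\xi}$. We then relabel $(\xi,\xi')\to(-\xi',-\xi)$ and use $o_{-\xi}=\bar o_\xi$.

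Now consider the following bounded analytic functions on the strip $0\leq\operatorname{Re}\zeta\leq1$:
\begin{equation}
f(\zeta)\equiv y\,\frac{yr^\zeta-1}{y-r^\zeta},\qquad
K_+(\zeta)\equiv\begin{bmatrix}f(\zeta)&0\\0&\varepsilon\beta^\zeta\end{bmatrix},\qquad
K_-(\zeta)\equiv\begin{bmatrix}\varepsilon/2&1\\1&1+\varepsilon\beta^{1-\zeta}\end{bmatrix}.
\end{equation}
Since $\varepsilon x\geq4$, a matrix belongs to $\cB(Y_-)$ if its off-diagonal entries equal $1$ and its diagonal entries have moduli at most $\varepsilon/2$ and $x/2$, respectively. Note also that $1+\varepsilon\beta\leq x/2$.

On the line $\operatorname{Re}\zeta=0$, we have $|f|=y$. Hence $K_+\in\cB(Y_+)$ and $K_-\in\cB(Y_-)$ there. On the line $\operatorname{Re}\zeta=1$, we have
\[
|f+1|=\frac{r(y^2-1)}{|y-r^\zeta|}\leq\frac\varepsilon2 ,
\]
so that $K_++\Omega\in\cB(Y_-)$. On the same line, $K_--\Omega=\diag(\varepsilon/2-1,\varepsilon\beta^{1-\zeta})\in\cB(Y_+)$. By \eqref{eq:dom} and \eqref{eq:reflect}, $|F(K_+(\zeta),K_-(\zeta))|\leq F(Y_+,Y_-)$ on both lines. The three-lines theorem extends this bound to $\zeta=\gamma$.

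Finally, $f(\gamma)=1$. The first condition in \eqref{eq:cond} therefore says that $K_+(\gamma)\geq z_+\Omega$. The other two imply that $K_-(\gamma)\geq z_-\Omega$. Thus $z_\pm\Omega\in\cB(K_\pm(\gamma))$, and \eqref{eq:dom} gives
\[
F(z_+\Omega,z_-\Omega)\leq F(K_+(\gamma),K_-(\gamma))\leq F(Y_+,Y_-).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:lessnoisy}
Assume \eqref{eq:cond}. For all $n$ and all $n$-mode states $\rho,\rho'$,
\begin{equation}
D(\cM^{\otimes n}(\rho)\Vert\cM^{\otimes n}(\rho'))\leq D(\cL^{\otimes n}(\rho)\Vert\cL^{\otimes n}(\rho')).
\end{equation}
\end{proposition}

\begin{proof}
Call the two outputs of $\cM^{\otimes n}$ $\sigma,\sigma'$, and those of $\cL^{\otimes n}$ $\tau,\tau'$. Let $0<R<D(\sigma\Vert\sigma')$. The direct part of the quantum Stein lemma \cite{HP91} gives, for large $m$, tests $0\leq\Pi_m\leq I$ with
\[
\tr\{\Pi_m\sigma^{\otimes m}\}\to1,\qquad\tr\{\Pi_m\sigma'^{\otimes m}\}\leq e^{-mR}.
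\]
(By lower semicontinuity of $D$, we may first apply a channel with finite-dimensional output that keeps the relative entropy above $R$.)

Finite linear combinations of Weyl operators form a strongly dense $*$-algebra. By the Kaplansky density theorem, it contains self-adjoint contractions $O_m$ with $\tr\{O_m\sigma^{\otimes m}\}\to1$ and $\tr\{O_m^2\sigma'^{\otimes m}\}\leq2e^{-mR}$. Apply Lemma~\ref{lem:moments} to $nm$ uses.

In the state $\tau^{\otimes m}$, the observable $O_m'$ has mean tending to one and second moment at most one. So the event $O'_m\geq1/2$ has probability tending to one. In the state $\tau'^{\otimes m}$, this event has probability at most $8e^{-mR}$. Data processing gives
\[
mD(\tau\Vert\tau')\geq(1-o(1))(mR-\ln8)-\ln2 ,
\]
and hence $D(\tau\Vert\tau')\geq R$.
\end{proof}

\subsection{The bound on the quantum capacity}

\begin{theorem}\label{thm:Q}
Fix $\eta\in(1/2,1)$ and $N_0>0$. There are $c,N_*>0$ such that, for $0<N_B\leq N_*$ and $N_S\in[N_0,\infty]$,
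\begin{equation}
Q_L(N_S)\leq Q(\cL_{\eta,N_B},N_S)\leq Q_L(N_S)+\exp\!\big(-e^{c\sqrt{\ln(1/N_B)}}\big).
\end{equation}
\end{theorem}

\begin{proof}
The lower bound follows from \eqref{eq:Qformula}. For the upper bound, put
\[
h\equiv\ln\frac1{N_B},\qquad a\equiv\ln\frac{y_1^2+1}{2y_1}>0,\qquad\varepsilon\equiv e^{-\sqrt{ah}/2},
\]
and take $x=x_1$ and $y=y_1$. As $N_B\to0$, we have $\ln\beta\sim h$ and $\gamma=a/\ln(1/r)\sim2\sqrt{a/h}$. So $\ln(\varepsilon\beta^\gamma)\sim\frac32\sqrt{ah}$ tends to infinity. The quantities $\varepsilon x$, $\varepsilon^2\beta^{1-\gamma}$, and $\varepsilon/z_-$ also tend to infinity, while $z_+\to1/\lambda<1$. Hence \eqref{eq:cond} holds for small $N_B$.

Let $N_S$ be finite. For regular $\rho$, equation \eqref{eq:deficit} and Propositions~\ref{prop:trade} and~\ref{prop:lessnoisy} give
\begin{equation}\label{eq:final}
I_c(\rho)\leq nQ_L(N_S)+4ne^{-c'/\varepsilon},
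\end{equation}
where $c'$ is the constant of Proposition~\ref{prop:trade}.

Next, let $\rho$ have finite support in the photon-number basis and satisfy $\tr\{\hat n\rho\}\leq nN_S$. A displacement raises its energy to exactly $nN_S$ without changing $I_c$. Mixing the result with a fraction $\kappa$ of $\theta(N_S)^{\otimes n}$ makes it regular. Letting $\kappa\to0$ and using continuity of entropy proves \eqref{eq:final} for $\rho$.

A general admissible state is the limit of its normalized truncations in total photon number, whose energies are no larger. So \eqref{eq:final} holds for it as well. We now apply \eqref{eq:Qformula} and absorb the constants into $c$ and $N_*$. The bound is uniform in $N_S$, so it passes to $N_S=\infty$.
\end{proof}

\section{Lower bound on the energy-constrained private capacity of bosonic thermal channels}\label{sec:P}

In this section, we identify the $k$-photon subspace of $n$ modes with the symmetric subspace of $(\mathbb C^n)^{\otimes k}$. Its dimension is $d_k\geq n^k/k!$. For a state $\varphi$ on this subspace, $\varphi_r$ denotes its $r$-photon marginal.

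\subsection{Hiding photons in the thermal background}

\begin{lemma}\label{lem:hide}
For every $j$-photon state $\omega$ of $n$ modes,
\begin{equation}
\big\Vert\cA_G^{\otimes n}(\omega)-\theta(\bar n)^{\otimes n}\big\Vert_1^2\leq\sum_{r=1}^j\binom jr^2\Big(1+\frac1{\bar n}\Big)^r\tr\{\omega_r^2\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Theta\equiv\theta(\bar n)^{\otimes n}$. The Stinespring isometry of $\cA_G$ maps $(\hat a^\dagger)^m|0\rangle$ to $G^{-m/2}(\hat a^\dagger)^m$ applied to a two-mode squeezed vacuum. Hence, for a homogeneous polynomial $U$ of degree $j$ in the creation operators,
\[
\cA_G^{\otimes n}(U|0\rangle\langle0|U^\dagger)=G^{-j}U\Theta U^\dagger=\bar n^{-j}\,\Theta\,UU^\dagger .
\]
The second equality holds because $\Theta$ is proportional to $(\bar n/G)^{\hat n}$. By linearity, $\cA_G^{\otimes n}(\omega)=\Theta\Lambda$, where
\[
\Lambda\equiv\frac1{j!\,\bar n^j}\sum_{I,I'\in[n]^j}\omega_{II'}\,\hat a^\dagger_{I_1}\cdots\hat a^\dagger_{I_j}\hat a_{I'_1}\cdots\hat a_{I'_j}.
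\]
The operator $\Lambda$ commutes with $\Theta$, and $\tr\{\Theta\Lambda\}=1$. So $\Vert\Theta\Lambda-\Theta\Vert_1^2\leq\tr\{\Theta\Lambda^2\}-1$.

We evaluate $\tr\{\Theta\Lambda^2\}$ by Wick's theorem. Suppose that a pairing joins exactly $r$ annihilation operators of the first factor to the second factor. Then it also joins $r$ creation operators of the first factor to the second. The number of such pairings is
\[
\Big[\tbinom jr^2\,r!\,(j-r)!\Big]^2=\tbinom jr^2j!^2 .
\]
By the permutation symmetry of $\omega$, each contributes $(1+\bar n)^r\bar n^{2j-r}\tr\{\omega_r^2\}/(j!\,\bar n^j)^2$. The term $r=0$ sums to one, and the others give the stated bound.
\end{proof}

\begin{proposition}\label{prop:negative}
Fix $\eta\in(1/2,1)$ and integers $j\geq l\geq1$ with $\binom{j+l}l>\lambda^l$, and put $k\equiv j+l$. There are $m\geq1$ and $c_0>0$ with the following property. For all sufficiently small $N_B>0$, there is a pure $k$-photon state $\varphi$ of $n=\lceil m\bar n^{-j/l}\rceil$ modes such that
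\begin{equation}
I_c(\rho_\varphi)\leq-c_0,\qquad\text{where}\quad\rho_\varphi\equiv\tfrac12\big(|0\rangle\langle0|+\varphi\big).
\end{equation}
\end{proposition}

\begin{proof}
We first choose $\varphi$. For a Haar-random pure $k$-photon state, the mean of $\varphi\otimes\varphi$ is the sum of the identity and the swap, divided by $d_k(d_k+1)$. The $r$-photon marginal of the maximally mixed $k$-photon state is maximally mixed. Therefore
\[
\mathbb E\tr\{\varphi_r^2\}\leq\frac1{d_r}+\frac1{d_{k-r}}\leq k!\,\big(n^{-r}+n^{-(k-r)}\big).
\]
Let $\bar n\leq1$ and $1\leq r\leq j$. Since $j\geq l$, we have $(\bar nn)^{-r}\leq1/m$. Also $\bar n^{-r}n^{-(k-r)}\leq\bar n^{-j}n^{-l}\leq1/m$. By Lemma~\ref{lem:hide}, some $\varphi$ therefore satisfies
\begin{equation}\label{eq:hidden}
\tfrac12\big\Vert\cA_G^{\otimes n}(\varphi_j)-\theta(\bar n)^{\otimes n}\big\Vert_1\leq\delta_m\equiv C_k/\sqrt m ,
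\end{equation}
where $C_k$ depends only on $k$.

Let $X$ be a uniform bit that selects the input $|0\rangle\langle0|$ or $\varphi$. Both inputs are pure, so
\[
I_c(\rho_\varphi)=I(X;B)-I(X;E).
\]
Consider the classical Z-channel that always transmits $0$ correctly and turns $1$ into $0$ with probability $q$. Its mutual information for a uniform input is
\[
I_Z(q)\equiv h_2\Big(\frac{1-q}2\Big)-\frac12h_2(q).
\]
This function is continuous and strictly decreasing, since $I_Z'(q)=-\frac12\ln(1+1/q)$.

The environment holds the photons lost in the stage $\cL_{\eta',0}$. By testing whether there are any, it obtains a Z-channel, so that $I(X;E)\geq I_Z(\eta'^k)$.

For the receiver, we have
\[
\cL_{\eta',0}^{\otimes n}(\varphi)=\sum_{r=0}^k\binom kr\eta'^r(1-\eta')^{k-r}\varphi_r .
\]
Its two possible outputs are thus $\theta(\bar n)^{\otimes n}$ and $q\,\cA_G^{\otimes n}(\varphi_j)+(1-q)\tau$, where $\tau$ is a state and $q\equiv\binom kl\eta'^j(1-\eta')^l$. If we replace $\cA_G^{\otimes n}(\varphi_j)$ by $\theta(\bar n)^{\otimes n}$, then these outputs can be prepared from the output of a Z-channel with parameter $q$. By \eqref{eq:hidden} and the continuity bound for conditional entropy \cite{W16}, the replacement changes $H(X|B)$ by at most $2\delta_m\ln2+g(\delta_m)$, whatever the dimension of $B$. Hence
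\begin{equation}
I_c(\rho_\varphi)\leq I_Z(q)-I_Z(\eta'^k)+2\delta_m\ln2+g(\delta_m).
\end{equation}
As $N_B\to0$, we have $\eta'^k\to\eta^k$ and $q\to\eta^k\binom kl\lambda^{-l}>\eta^k$. So $I_Z(q)-I_Z(\eta'^k)$ tends to a negative number that does not depend on $m$. Fixing a sufficiently large $m$ completes the proof.
\end{proof}

\subsection{The bound on the private capacity}

\begin{theorem}\label{thm:P}
Fix $\eta\in(1/2,1)$ and integers $j\geq l\geq1$ with $\binom{j+l}l>\lambda^l$. There are $c,N_*>0$ such that, for $0<N_B\leq N_*$ and $N_S\in[N_B,\infty]$,
\begin{equation}
P(\cL_{\eta,N_B},N_S)\geq Q_L(N_S)+cN_B^{j/l}.
\end{equation}
\end{theorem}

\begin{proof}
Take $n$ and $\varphi$ from Proposition~\ref{prop:negative}, and let $N_S$ be finite. We construct an ensemble whose average is exactly thermal.

The state $\theta(1/n)^{\otimes n}$ contains $r$ photons with probability $d_r(1+1/n)^{-n}(n+1)^{-r}$, and it is maximally mixed on each $r$-photon subspace. For $r=0$ and $r=k$, this probability is at least $p\equiv1/(e\,2^kk!)$. The group $U(n)$ of passive unitaries acts irreducibly on the $k$-photon subspace and fixes the vacuum. Hence
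\begin{equation}
\theta(1/n)^{\otimes n}=2p\int_{U(n)}dU\;U\rho_\varphi U^\dagger+(1-2p)\,\omega ,
\end{equation}
where $\omega$ is a mixture of photon-number states.

Regard this as an ensemble consisting of the states $U\rho_\varphi U^\dagger$ and of photon-number states. The former have $I_c\leq-c_0$, and the latter have $I_c=0$. Note that $1/n\leq\bar n\leq N_S$. Displace every mode independently by a circular Gaussian variable of variance $N_S-1/n$, and include the displacement in the label of the ensemble. The average becomes $\theta(N_S)^{\otimes n}$, and the coherent information of each member is unchanged. Then \eqref{eq:Pformula} gives
\[
P(\cL,N_S)\geq Q_L(N_S)+\frac{2pc_0}{n}\geq Q_L(N_S)+\frac{pc_0}{m}\,\bar n^{j/l}.
\]
The bound is uniform in $N_S$, so it passes to $N_S=\infty$.
\end{proof}

\section{Comparison of the private and quantum capacities}\label{sec:gap}

The rate achieved in \cite{SWAT18} by Gaussian-modulated displaced thermal states is
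\begin{equation}
P_L(N_S)\equiv Q_L(N_S)-\inf_{0\leq N\leq N_S}Q_L(N).
\end{equation}
For fixed $N_S>0$, its gain over $Q_L$ is at least of order $N_B^\lambda$ \cite{Z26}. We first check that it is no larger.

\begin{lemma}\label{lem:thermal}
Fix $\eta\in(1/2,1)$. As $N_B\to0$, we have $P_L(N_S)-Q_L(N_S)=O(N_B^\lambda)$, uniformly in $N_S$.
\end{lemma}

\begin{proof}
We bound $Q_L(N)=g(\eta N+\bar n)-g(N_1)-g(N_2)$ from below. Put $w\equiv1-\eta+\bar n$, which is less than $1/2$ for small $N_B$. Evaluating \eqref{eq:det} for $\hat\cL$ at $s=0$ and $s=1$ gives
\[
N_1(1+N_2)=wN,\qquad N_2(1+N_1)=\bar n(1+N).
\]
In particular, $N_1\leq wN$ and $N_1-N_2=(1-\eta)N-\bar n$. Hence $\eta N+\bar n-N_2=N-N_1\geq(1-w)N$. We use the concavity of $g$, the bound $g'(t)\geq\ln(1/t)$, and the bound $g(t)\leq t(2-\ln t)$ for $t\leq1$. For $N\leq1$, they give
\begin{equation}\label{eq:QLlower}
Q_L(N)\geq(1-w)N\ln\frac1{\max\{N,N_B\}}-wN\big(2-\ln(wN)\big).
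\end{equation}

For $N\leq N_B$, minimizing the right-hand side over $wN$ gives $Q_L(N)\geq-eN_B^{(1-w)/w}=-O(N_B^\lambda)$. For $N_B\leq N\leq N'$, the right-hand side of \eqref{eq:QLlower} is non-negative if $N'$ is a sufficiently small constant depending on $\eta$.

For $N\geq N'$, we use $N_1\geq(1-\eta)N-\bar n$. This gives $N_2\leq N_B$, and then $N_1\leq(1-\eta)N+N_B$. By subadditivity of $g$,
\[
Q_L(N)\geq g(\eta N)-g((1-\eta)N)-2g(N_B).
\]
This is positive for small $N_B$, because $g(\eta N)-g((1-\eta)N)$ is positive and increasing in $N$.
\end{proof}

\begin{theorem}\label{thm:gap}
Fix $\eta\in(1/2,1)$ and $N_S\in(0,\infty]$. Write $P$ and $Q$ for the capacities of $\cL_{\eta,N_B}$ with photon budget $N_S$. The following hold as $N_B\to0$.
\begin{enumerate}
\item If $\eta<4/5$, then $P-Q=\Theta(N_B)$.
\item If $\eta\geq4/5$, then $P-Q\geq N_B^{\alpha+o(1)}$, where $\alpha\in[1,\lambda)$ solves $g(\alpha)=\ln\lambda$.
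\item In both cases, $(P_L(N_S)-Q)/(P-Q)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:Q}, $Q-Q_L(N_S)=O(N_B^K)$ for every $K$. By Stirling's formula, $\frac1l\ln\binom{j+l}l\to g(A)$ as $l\to\infty$ with $j/l=A$ fixed. So Theorem~\ref{thm:P} applies with any rational exponent $A\geq1$ such that $g(A)>\ln\lambda$. For each such $A$, there is $c>0$ with $P-Q\geq cN_B^A$ for small $N_B$.

If $\eta<4/5$, then $\ln\lambda<\ln4=g(1)$, and we may take $A=1$. The matching upper bound follows from \eqref{eq:Zhuang} and $Q\geq Q_L(N_S)$. If $\eta\geq4/5$, we may take any rational $A>\alpha$. Here $\alpha<\lambda$ because $g(\lambda)>\ln\lambda$.

In both cases, some admissible $A$ is smaller than $\lambda$. Lemma~\ref{lem:thermal} and Theorem~\ref{thm:Q} give $|P_L(N_S)-Q|=O(N_B^\lambda)$, which proves the last statement.
\end{proof}

\section{Conclusion}\label{sec:concl}

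We have studied thermal channels with fixed $\eta\in(1/2,1)$ and a fixed positive photon budget in the limit of low noise. Thermal inputs give the quantum capacity to all orders in $N_B$. The private capacity behaves differently. For $\eta<4/5$, it exceeds the quantum capacity at first order, and for every $\eta\in(1/2,1)$, Gaussian-modulated displaced thermal states capture a vanishing part of the difference. Our codes use pure states of a fixed number of photons, entangled over at least of order $1/N_B$ modes.

Our results are asymptotic, and we have not optimized the constants. Theorem~\ref{thm:Q} does not show that $Q=Q_L$ holds exactly for $\eta\leq0.703$. We have not found the leading coefficient of $P-Q$ for $\eta<4/5$. For $\eta\geq4/5$, the best upper bound on $P-Q$ that we know remains $O(N_B)$. It would be interesting to determine whether the exponent $\alpha$ in Theorem~\ref{thm:gap} is optimal. If so, the scaling of the private advantage changes at $\eta=4/5$.

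\end{document}
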